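\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of Asynchrony in\\ High-Dimensional Change Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The components of a high-dimensional time series may change at different times. We determine how much harder this makes detection, for $d$ components with independent Gaussian noise and signals measured by their total energy. We treat two problems. First, sequential monitoring: for dense changes, the energy needed for an alarm within the first $T$ steps is $2\sqrt{d\log T}$ if the changes are synchronous and $\sqrt{2d}\,\log T$ if they are not. Both constants are sharp, and the second is attained by an explicit open-ended detector. Second, retrospective testing: we find the exact asymptotic minimax power against dense changes, which depends on the admissible change times only through a capacity. For both problems we also derive non-asymptotic minimax rates for every number of changes and every number of distinct change times, with procedures that need to know neither. The rate of Liu, Gao and Samworth is the case of a single change time.
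\end{abstract}

\section{Introduction}

In this paper, we study what is lost when the mean changes in a high-dimensional time series do not occur at the same moment. Our starting point is the work of Bastian, Tieplova, D\"ornemann and Kutta \cite{BTDK}, who give each of the $d$ components its own change times and treat both sequential monitoring and retrospective analysis. They regard asynchrony, together with sparsity, as a reason to combine the components by the maximum norm. A maximum does not add up weak evidence from many components. We therefore ask how much of the benefit of such pooling survives when the change times differ.

The difficulty is easiest to see next to the synchronous case. If all components change at time $c$, one adds up their squared CUSUM statistics at $c$ and maximizes over $c$. Changes far too small to be seen individually then become visible together. If the change times differ, no single $c$ collects the whole signal, and the number of ways to assign times to components is exponential in $d$. We show that the right remedy for dense changes is to \emph{average} the squared CUSUM statistics over $c$, with explicit weights under which every change time is equally visible.

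In monitoring, this average is recomputed at every step. Its short-scale terms are renewed quickly and its long-scale terms slowly, as in a log-correlated random field. The usual lower bound, which places the changes in disjoint stretches of time, does not use this nested structure. Our sharp lower bound rests instead on a second moment argument that is truncated at many scales. Our contributions are the following.
\begin{itemize}
\item[(I)] For monitoring with dense changes at $K$ distinct times, we show that the critical energy up to time $T$ is $2\sqrt{dK\log T}$ if $K\ll\log T$, and $\sqrt{2d}\,\log T$ if $K\gg\log T$.
\item[(II)] For retrospective testing of $N$ observations, we find the exact minimax power against dense asynchronous changes. The critical energy is of order $\sqrt{d\log N}$, compared with $\sqrt{d\log\log N}$ for synchronous changes.
\item[(III)] For both problems, we obtain non-asymptotic minimax rates for every number $s$ of changes and every $K$. Adaptation to $(s,K)$ costs only a constant factor.
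\item[(IV)] We show that the price of asynchrony is at most logarithmic if changes persist, but can be polynomial if they are transient. For short transient changes, the maximum norm is rate optimal even if all components are affected.
\end{itemize}

Section \ref{sec:mon} treats monitoring and Section \ref{sec:ret} retrospective testing. All proofs are in the Supplement.

\subsection{Related literature}

The closest work is that of Liu, Gao and Samworth \cite{LGS}. They find the minimax rate for one change that affects $s$ components at a common time, and the sharp threshold $2\sqrt{d\log\log N}$ in the dense regime. Other results for a common change time are in \cite{EH,XG}, and in \cite{CWS} for data streams. Pilliat, Carpentier and Verzelen \cite{PCV} allow many change times and characterize those that are detectable individually, whereas we pool evidence across change times. For transient signals of a common length and height, detection boundaries are known when they are aligned across sequences \cite{CW} and when they are scattered blocks \cite{KW}.

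Component-specific change times are allowed by the maximum-type methods of \cite{Jirak,BTDK}. They also occur in quickest detection \cite{Mei,Zou}, where optimality is studied for a fixed number of streams. We are not aware of earlier minimax results that quantify the effect of asynchrony as the dimension grows.

Several of our tools are borrowed. Thresholded sums of squares and chi-square lower bounds are standard in sparse detection \cite{IS,CCT,LGS}. The weights in Lemma \ref{lem:w} are those of Leinster and Willerton \cite{LW} for the magnitude of a subset of the line. Truncation at many scales comes from the theory of log-correlated fields and multiplicative chaos \cite{Kistler,Ber}, and a related threshold governs the detection of a path in a tree \cite{ACHZ}. Lemma \ref{lem:red}(b) adapts a Bernstein-type inequality from nonlinear approximation \cite{DeVore}.

\section{Statistical methodology: Sequential detection}\label{sec:mon}

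In this section, we construct an open-ended detector for asynchronous changes and determine how much signal any detector needs.

\subsection{Model and method}

We observe $X_{t,j}=\mu_{t,j}+\varepsilon_{t,j}$ for $t\ge1$ and $j=1,\dots,d$. Unless stated otherwise, the $\varepsilon_{t,j}$ are independent standard normal. When $n$ observations are available, we write $\bX_j=(X_{1,j},\dots,X_{n,j})^\top$ and measure the signal by its \emph{energy}
\[
\cE(n):=\sum_{j=1}^d\min_{y\in\R}\sum_{t=1}^n(\mu_{t,j}-y)^2 .
\]
This is twice the Kullback--Leibler divergence from the nearest model without changes. A single jump of size $\Delta$ after time $c<n$ contributes $\Delta^2c(n-c)/n$, as in \cite{LGS}. We fix a level $\alpha$ and a target power $\gamma$ with $0<\alpha<\gamma<1$. The constants in $\lesssim$ and $\asymp$ depend only on $\alpha$ and $\gamma$. Procedures may be randomized.

The monitoring model of \cite{BTDK}, which follows \cite{CSW}, has a training sample of size $N\ge1$ and means
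\begin{equation}\label{e:model}
\mu_{t,j}=\mu_j+\Delta_j\,\mathbb I\{t>N+k_j\},\qquad k_j\in\{0,1,\dots\}\cup\{\infty\},
\end{equation}
with all parameters unknown. For $1\le K\le s\le d$, let $\mathcal M(s,K)$ be the set of signals in which at most $s$ components change, at no more than $K$ distinct times. Thus $K=1$ is the synchronous case, and $K=s$ leaves the times unrestricted.

A detector is a stopping time $\tau$, where $\tau=k$ means an alarm at observation $N+k$. It has level $\alpha$ if $\PR(\tau<\infty)\le\alpha$ whenever there is no change. Its \emph{worst-case power at $\rho$} is
\[
\inf\big\{\PR_\mu(\tau\le k):\ k\le T,\ \mu\in\mathcal M(s,K),\ \cE(N+k)\ge\rho\big\}.
\]
The critical energy $\rho_{\rm mon}(s,K,T)$ is the infimum of all $\rho$ at which some detector of level $\alpha$ has worst-case power at least $\gamma$.

To describe our method, define for $1\le c<n$ the logit time $x_c:=\log\{c/(n-c)\}$ and the CUSUM direction $v_c\in\R^n$ by
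\[
v_c(t):=-n^{-1/2}e^{-x_c/2}\quad(t\le c),\qquad v_c(t):=n^{-1/2}e^{x_c/2}\quad(t>c).
\]
These vectors are orthogonal to the constants, and a direct calculation gives
\begin{equation}\label{e:corr}
\ip{v_c}{v_{c'}}=e^{-|x_c-x_{c'}|/2}.
\end{equation}
The mean of a component that changes after time $c$ is a constant plus $av_c$, where $a^2$ is its energy.

Let $\cT\subset\{1,\dots,n-1\}$ be nonempty. For $c\in\cT$, let $g_c^-$ and $g_c^+$ be the logit distances to its left and right neighbors in $\cT$, with the value $\infty$ if there is none. We set
\[
w_c:=\frac{\tanh(g_c^-/2)+\tanh(g_c^+/2)}2,\qquad
\kappa(\cT):=\sum_{c\in\cT}w_c,\qquad
Q_n(\cT):=\sum_{c\in\cT}w_c\sum_{j=1}^d\big(\ip{\bX_j}{v_c}^2-1\big),
\]
and call $\kappa(\cT)$ the \emph{capacity} of $\cT$. The next lemma shows that a change at any time in $\cT$ raises the mean of $Q_n(\cT)$ by exactly its energy.

\begin{lemma}\label{lem:w}
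The matrix $B=\sum_{c\in\cT}w_cv_cv_c^\top$ satisfies $v_c^\top Bv_c=1$ for all $c\in\cT$, and $\tr B=\|B\|_F^2=\kappa(\cT)$. Moreover, $1\le\kappa(\cT)\le1+\frac12(\max_\cT x_c-\min_\cT x_c)$.
\end{lemma}

We use the thresholds and error budgets
\[
q(\kappa,a):=2\sqrt{d\kappa\log(1/a)}+2\sqrt\kappa\,\log(1/a),\qquad
\alpha_k:=\frac{\alpha}{4k\log^2(ek)},
\]
and note that $\sum_k\alpha_k\le\alpha/2$.

\begin{algo}\label{alg}
At monitoring time $k$, put $n=N+k$ and $i=\lfloor\log_2n\rfloor$.
\begin{enumerate}
\item (Recent changes.) With $\cT=\{c:N\vee2^{i-1}\le c<n\}$, stop if $Q_n(\cT)>q(\kappa(\cT),\alpha_k)$.
\item (Old changes.) If $n=2^i\ge2N$, take $\cT=\{N,\dots,n/2\}$ and stop if $Q_n(\cT)>q\big(\kappa(\cT),\frac{\alpha}{2i(i+1)}\big)$.
\end{enumerate}
\end{algo}

Evidence for old changes hardly varies from one step to the next, so it is examined only when the sample size has doubled.

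\subsection{Theoretical analysis}

Our main result gives the critical energy for dense changes.

\begin{theo}\label{thm:main}
Let $T\to\infty$, and let $N,d,s,K$ depend on $T$ in any way such that
\begin{equation}\label{e:dense}
\frac{s^2}{d\,(K\wedge\log T)\log T}\to\infty .
\end{equation}
Then $\rho_{\rm mon}(s,K,T)=(1+o(1))\rho_0$ in each of the two cases
\[
\rho_0=\begin{cases}2\sqrt{dK\log T},&K/\log T\to0,\\[1mm]
\sqrt{2d}\,\log T,&K/\log T\to\infty.\end{cases}
\]
More precisely, fix $\epsilon\in(0,1)$. Every detector of level $\alpha$ has worst-case power at most $\alpha+o(1)$ at $(1-\epsilon)\rho_0$, and some detector of level $\alpha$ has worst-case power $1-o(1)$ at $(1+\epsilon)\rho_0$. Algorithm \ref{alg} has level $\alpha$, and it has worst-case power $1-o(1)$ at $(1+\epsilon)\sqrt{2d}\,\log T$ over all signals \eqref{e:model} whenever $\log T=o(d)$.
\end{theo}

The critical energy thus grows like $\sqrt K$ until it saturates, and full asynchrony multiplies it by $\sqrt{(\log T)/2}$. The training size plays no role. In the least favorable signals, the changes accumulate towards an unknown time. Their distances $h$ from that time are uniform on a logarithmic scale, and their sizes are proportional to $h^{-1/2}$.

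For an interpretation in terms of delay, suppose that all components change by at least $\Delta$, at arbitrary times up to $k_0$. Then $\cE(N+k_0+h)\ge d\Delta^2(h\wedge N)/2$. So Algorithm \ref{alg} stops by time $k_0+h$ for an $h$ of order $1+\log T/(\Delta^2\sqrt d)$, provided that $h\le N$ and $k_0+h\le T$. The delay bound in \cite[Corollary 2.6]{BTDK} is at least of order $\log(d)/\Delta^2$, although that procedure also names a changed component and allows more general noise.

The upper bound for Algorithm \ref{alg} does not rely on normality, even though short scales are not discounted by H\"older weights.

\begin{cor}\label{cor:subg}
Let the $\varepsilon_{t,j}$ be independent and centered, with variance $1$ and subgaussian norm at most $C_2$. There is a constant $C_0$, depending only on $C_2$, such that the assertions of Theorem \ref{thm:main} about Algorithm \ref{alg} hold with the threshold $q(\kappa,a)=2\sqrt{d(\kappa+C_0)\log(1/a)}+C_0\sqrt\kappa\log(1/a)$.
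\end{cor}

Next, we drop condition \eqref{e:dense} and give the order of the critical energy for all parameters.

\begin{theo}\label{thm:monrate}
For all $N,T\ge1$ and $1\le K\le s\le d$, with $L=\log(eT)$,
\[
\rho_{\rm mon}(s,K,T)\asymp s\log\Big(1+\frac{\sqrt{d\,(K\wedge L)L}}{s}\Big)+L .
\]
The upper bound is attained by one detector that does not depend on $s$, $K$ or $T$.
\end{theo}

\section{Statistical methodology: Retrospective testing}\label{sec:ret}

In this section, we test for the presence of changes in a sample of size $N$, and we also allow several changes per component.

\subsection{Model and method}\label{sec:retmethod}

As in the segmentation model of \cite{BTDK}, each component has a piecewise constant mean with its own change points. We assume that all segments have length at least $\delta\in\mathbb N$, where $N\ge3\delta$. There are at most $s$ changes in total, counted over all components, at no more than $K$ distinct times. We distinguish two classes and attach to each an effective number $M$ of locations.
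\begin{itemize}
\item[(P)] \emph{Persistent changes.} Each component changes at most once, $1\le K\le s\le d$, and $M:=\log(N/\delta)$.
\item[(T)] \emph{Transient changes allowed.} A component may change repeatedly, $2\le K\le s$, and $M:=N/\delta$.
\end{itemize}
The critical energy $\rho_{\rm ret}(s,K)$ is the infimum of all $\rho$ such that some test of level $\alpha$ has power at least $\gamma$ against every signal of the class with $\cE(N)\ge\rho$.

Our test starts from orthonormal contrasts $e_1,\dots,e_{M'}$ that are orthogonal to the constants. The \emph{$\eta$-net} of a set $\cT$ is defined by letting $c_1=\min\cT$, and letting $c_{i+1}$ be the first $c\in\cT$ with $x_c\ge x_{c_i}+\eta$. For class (P), we take the $1$-net of $\cT=\{\delta,\dots,N-\delta\}$ and put
\begin{equation}\label{e:contrast}
e_1=v_{c_1},\qquad e_i=\frac{v_{c_i}-r_iv_{c_{i-1}}}{\sqrt{1-r_i^2}},\qquad r_i=\ip{v_{c_i}}{v_{c_{i-1}}}.
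\end{equation}
These are orthonormal by \eqref{e:corr}. For class (T), we start from $\{1,\dots,N\}$ and recursively halve, as evenly as possible, every interval of length greater than $1\vee(\delta/4)$. Each split yields a Haar contrast, the unit vector with sum zero that is constant on both halves and vanishes elsewhere.

Let $Y_{ji}=\ip{\bX_j}{e_i}$, and let $\E_0$ denote expectation without changes. For integers $b,l\ge0$, put $\omega_b=8de^{-4b}$ and $y_{b,l}=4\sqrt{l\omega_b}+16l$, and define
\begin{align*}
\psi_b(y)&=(y^2-8b)_+,& V_{b,i}&=\sum_{j=1}^d\big\{\psi_b(Y_{ji})-\E_0\psi_b(Y_{ji})\big\},\\
R_{b,l}(y)&=\begin{cases}y,&l=0,\\(y-y_{b,l})_+,&l\ge1,\end{cases}&
U_{b,l}&=\sum_{i=1}^{M'}\big\{R_{b,l}(V_{b,i})-\E_0R_{b,l}(V_{b,i})\big\}.
\end{align*}
The first threshold exploits a small number of changes, and the second a small number of change times. We reject if
\begin{equation}\label{e:test}
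U_{b,l}>5\sqrt{dM'/\alpha}\;e^{-b-l}\qquad\text{for some }b,l\ge0 .
\end{equation}

\subsection{Theoretical analysis}

We begin again with dense changes, where $Q_N(\cT)$ is exactly minimax. Let $z_a=\Phi^{-1}(a)$.

\begin{theo}\label{thm:exact}
Fix $u>0$. Let $\cT\subset\{1,\dots,N-1\}$ have capacity $\kappa$, and let the parameters vary in such a way that $s\le d$ and $s^2/(d\kappa)\to\infty$. Consider the signals with $\cE(N)\ge u\sqrt{2d\kappa}$ in which at most $s$ components change, each once and at its own time in $\cT$. The test that rejects if $Q_N(\cT)>z_{1-\alpha}\sqrt{2d\kappa}$ has asymptotic level $\alpha$, and its smallest power over these signals tends to
\[
\Phi(u-z_{1-\alpha}).
\]
No test of asymptotic level $\alpha$ has asymptotically larger worst-case power.
\end{theo}

A single known change time has $\kappa=1$, so $\sqrt\kappa$ is the exact price for unknown and different change times. If $\cT$ is the central $90\%$ of the sample, then $\kappa\to1+\log19$ as $N\to\infty$, and this price is less than $2$. Without trimming, $\kappa=\log N+O(1)$. The critical energy is then asymptotic to $(z_{1-\alpha}+z_\gamma)\sqrt{2d\log N}$.

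\begin{theo}\label{thm:retrate}
In both classes (P) and (T), for all admissible $N,\delta,d,s,K$,
\begin{equation}\label{e:rate}
\rho_{\rm ret}(s,K)\asymp s\log\Big(1+\frac{K\sqrt{d\lambda}}{s}\Big)+K\lambda,
\qquad\lambda:=\log\Big(1+\frac{M}{K^2}\Big).
\end{equation}
The test \eqref{e:test} attains this rate for all $s$ and $K$ simultaneously.
\end{theo}

For class (P) with $K=\delta=1$, we have $\lambda\asymp\log\log(8N)$, and \eqref{e:rate} is the rate in \cite[Theorem 1]{LGS}. The theorem shows a second phase transition, at $K\asymp\sqrt M$. For persistent changes, about $\sqrt{\log N}$ distinct change times are already as hard as arbitrarily many. In monitoring, saturation for dense changes occurs only at $K\asymp\log T$.

\subsection{The maximum norm and dependence}

We return to the question from the Introduction. Under full asynchrony, that is for $K=s$, the rate \eqref{e:rate} is of order
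\[
s\log\big(1+\sqrt{dM}/s\big).
\]
By Lemma \ref{lem:red}, the maximum-norm test based on $\max_{j,i}|Y_{ji}|$ succeeds at an energy of order $s\log(2dM)$. It is therefore rate optimal for $s\le(dM)^{1/2-\epsilon}$, with a constant depending on $\epsilon$.

In class (T), this range includes $s=2d$ once $N/\delta\ge d^{1+\epsilon'}$ for a fixed $\epsilon'>0$ and $d$ is large. The critical energy is then of order $d\log M$, compared with $\sqrt{d\log M}+\log M$ for one synchronous episode ($K=2$). Here asynchrony removes the benefit of pooling, which supports the choice of norm in \cite{BTDK}. In class (P), by contrast, asynchrony costs at most a factor of order $\sqrt{M/\log(1+M)}$. If all components change and $d\ge\log N$, an energy of order $\sqrt{(\log N)/d}$ per component suffices.

Suppose that the noise vectors are Gaussian with a known covariance matrix whose eigenvalues lie in $[\underline\sigma^2,\bar\sigma^2]$. Then all critical energies lie between $\underline\sigma^2$ and $\bar\sigma^2$ times those above, because independent noise can be added to the data. Our results do not cover the nearly singular covariances and the serial dependence permitted in \cite{BTDK}. We also leave open the constant in Theorem \ref{thm:main} for $K\asymp\log T$.

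\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplement}\end{center}

Section \ref{app:main} proves the sharp monitoring results and Section \ref{app:exact} the exact retrospective power. Section \ref{app:rates} proves the two non-asymptotic theorems. Standard facts used throughout are collected in Section \ref{app:back}. We write $\PR_0$ for the law with all means zero, $|\cdot|$ for the Euclidean norm, and $\ip AB=\tr(A^\top B)$ for matrices.

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:subg}}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:w}]
By \eqref{e:corr}, $v_c^\top Bv_c=\sum_{c'}w_{c'}e^{-|x_c-x_{c'}|}$. We group this sum by the gaps between consecutive logit times. A gap $[x,x']$ to the right of $x_c$ contributes
\[
\tfrac12\tanh\big(\tfrac{x'-x}2\big)\big(e^{x_c-x}+e^{x_c-x'}\big)=\tfrac12\big(e^{x_c-x}-e^{x_c-x'}\big),
\]
and this includes the last gap, where $x'=\infty$. These terms telescope to $1/2$, and so do those on the left. Hence $v_c^\top Bv_c=1$ and $\|B\|_F^2=\sum_cw_cv_c^\top Bv_c=\kappa=\tr B$. Finally, $\kappa=1+\sum\tanh(g/2)$, summed over the finite gap lengths $g$, and $\tanh y\le y$.
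\end{proof}

\subsection{Upper bounds}\label{app:upper}

Since $s\le d$, condition \eqref{e:dense} implies $\log T=o(d)$. In all thresholds below we have $\log(1/a)=O(\log T)$, so the second term of $q$ is negligible compared with the first.

\emph{Algorithm \ref{alg}.} The level follows from Lemma \ref{lem:quad} and a union bound. Let $k\le T$. The logit range of the set in step 1 is at most $\log\{(n-1)k/N\}\le\log(2k)$ if $N\ge k$. If $N<k$, it is at most $\log(3n)\le\log(6k)$, because $c>n/4$. Hence $\kappa\le1+\frac12\log(6T)$, and the threshold is at most $(1+o(1))\sqrt{2d}\,\log T$.

Suppose that $\cE(n)\ge(1+\epsilon)\sqrt{2d}\,\log T$. If the changes at times $c\ge2^{i-1}$ carry energy at least $(1+\epsilon/2)\sqrt{2d}\,\log T$, then step 1 stops with probability $1-o(1)$, by Lemmas \ref{lem:w} and \ref{lem:quad}.

Otherwise, the changes at times $N\le c<2^{i-1}$ carry energy at least $(\epsilon/2)\sqrt{2d}\,\log T$. In this case $2N<2^i\le n\le2T$. At sample size $2^i$, each of these changes has energy at least $\Delta_j^2c/2$, which is at least half of its energy at sample size $n$. The threshold of step 2 at sample size $2^i$ is $O(\sqrt{d\log T\log\log T})=o(\sqrt d\log T)$. By Lemma \ref{lem:quad}, it is exceeded with probability $1-o(1)$. All bounds are uniform in $k$ and in the signal.

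\emph{The case $K=o(\log T)$.} Fix $\eta>0$ with $e^{-\eta}(1+\epsilon)>1$. At time $k$, the logit range of $\{N,\dots,n-1\}$ is
\begin{equation}\label{e:range}
\log\{(N+k-1)k/N\}\le2\log k .
\end{equation}
So its $\eta$-net has at most $1+2\eta^{-1}\log k$ points. Let $J_k$ be the number of nonempty sets of at most $K$ net points. For each such set, let $B$ be the orthogonal projection onto the span of its CUSUM directions, so that $\|B\|_F^2\le K$. We stop if one of the statistics $Q_B$ of Lemma \ref{lem:quad} exceeds $q(K,\alpha_k/J_k)$. This detector has level $\alpha$.

For $k\le T$, we have $\log J_k\le K\log\{e(1+2\eta^{-1}\log T)/K\}=o(\log T)$. The threshold is therefore at most $(2+o(1))\sqrt{dK\log T}$. Choose for each change time a net point within logit distance $\eta$. By \eqref{e:corr}, the corresponding $B$ satisfies $\E Q_B\ge e^{-\eta}\cE(n)$, and Lemma \ref{lem:quad} completes the proof. \qed

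\subsection{Lower bounds}\label{app:lower}

Let $\phi_{k,h}$ be $h^{-1/2}$ times the indicator of $\{N+k-h+1,\dots,N+k\}$. Then
\[
\ip{\phi_{k,h}}{\phi_{k,h'}}^2=(h\wedge h')/(h\vee h').
\]
Fix $a>0$, $p\in(0,1]$ and a distribution $\pi$ on $\{1,\dots,H^*\}$. Under the mixture $\PR_k$, the components are independent, and each changes with probability $p$. A changing component draws a lag $h\sim\pi$ and a fair sign, and jumps from $0$ to $\pm a/\sqrt h$ after time $N+k-h$. Up to time $N+k$, its mean is $\pm a\phi_{k,h}$. Define
\[
\Gamma(H):=\frac{dp^2a^4}{4}\sum_{h,h'\ge H}\pi(h)\pi(h')\frac{h\wedge h'}{h\vee h'} .
\]
The next lemma is the key step. It compares the information in the lags above $H$ with the number of time stretches of length $H$, for all $H$ at once.

\begin{lemma}\label{lem:key}
Fix $\epsilon\in(0,1)$. Let $T\to\infty$, $a\to0$ and $H^*\le T^{1-\epsilon}$, and suppose that
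\begin{equation}\label{e:subcrit}
\Gamma(H)\le\log(T^{1-\epsilon}/H)+o(\log T)\qquad\text{uniformly in }1\le H\le H^*.
\end{equation}
If $\PR_0(\tau\le T)\le\alpha$, then $\min_{T/2<k\le T}\PR_k(\tau\le k)\le\alpha+o(1)$.
\end{lemma}

\begin{proof}
We regard all vectors as elements of $\R^{N+T}$. The likelihood ratio of $\PR_k$ to $\PR_0$ for the data up to time $N+k$ is $\Lambda_k=\prod_j\ell_k(\bX_j)$. Here $\ell_k(x)=\E\exp(\ip{m_k}x-|m_k|^2/2)$, and $m_k$ is the random mean of one component, which equals $0$ or $\pm a\phi_{k,h}$. Put
\[
A_{k,H}=p\sum_{h\ge H}\pi(h)\phi_{k,h}\phi_{k,h}^\top,\qquad A_k=A_{k,1}.
\]
Then $\E m_k=0$, $\E m_km_k^\top=a^2A_k$ and $\Gamma(H)=da^4\|A_{k,H}\|_F^2/4$. Note also that $\Gamma(H)\le\Gamma(1)=O(\log T)$.

\emph{Step 1: Truncation.} For $B=A_{k,H}$, let $f(x)=\frac{a^2}2(x^\top Bx-\tr B)$ and $F_{k,H}=\sum_jf(\bX_j)$. If $Z$ is a standard normal vector and $|y|\le2a$, then
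\begin{equation}\label{e:fmom}
\E f(Z+y)=\tfrac{a^2}2\,y^\top By\ge0,\qquad
\E f(Z+y)^2=\tfrac{a^4}2\|B\|_F^2\{1+O(a^2)\}.
\end{equation}
Hence $\E_kF_{k,H}=\frac{da^4}2\ip B{A_k}$ and $\Var_kF_{k,H}=O(\log T)$. Fix an integer $J>1/\epsilon$, and let $\mathcal H=\{T^{i/J}:0\le i\le J\}$. By Chebyshev's inequality, the events
\[
\Omega_k=\bigcap_{H\in\mathcal H}\big\{F_{k,H}\le\E_kF_{k,H}+(\log T)^{3/4}\big\}
\]
satisfy $\PR_k(\Omega_k)\to1$ uniformly in $k$. Let $W$ be the average of $\Lambda_k\mathbb I_{\Omega_k}$ over $T/2<k\le T$. Then $\E_0W\to1$.

\emph{Step 2: One component.} Let $k\ge k'$, and let $m_k$ and $m'_{k'}$ be drawn independently. Completing the square gives, for any function $g$ of polynomial growth,
\[
\E_0[\ell_k\ell_{k'}g]=\E\big[e^{\ip{m_k}{m'_{k'}}}g(Z+m_k+m'_{k'})\big].
\]
The exponential weight lies between $e^{-a^2}$ and $e^{a^2}$. Using the symmetry of the signs in the first line, and \eqref{e:fmom} in the other two, we obtain
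\begin{align*}
\E_0[\ell_k\ell_{k'}]&=\E\cosh\ip{m_k}{m'_{k'}}\le1+\tfrac{a^4}2\ip{A_k}{A_{k'}}\{1+O(a^2)\},\\
\E_0[\ell_k\ell_{k'}f]&\ge e^{-a^2}\,\tfrac{a^4}2\ip B{A_k+A_{k'}},\\
\E_0[\ell_k\ell_{k'}f^2]&\le\tfrac{a^4}2\|B\|_F^2\{1+O(a^2)\}.
\end{align*}
Since $\tr B\le1$, we have $f\ge-a^2/2$, and therefore $e^{-f}\le1-f+\frac12e^{a^2/2}f^2$. As $\|B\|_F\le\|A_k\|_F=\|A_{k'}\|_F$, it follows that
\[
\E_0[\ell_k\ell_{k'}e^{-f}]\le1+\frac{a^4}2\Big\{\ip{A_k}{A_{k'}}-\ip B{A_k+A_{k'}}+\tfrac12\|B\|_F^2+O(a^2)\|A_k\|_F^2\Big\}.
\]

\emph{Step 3: All components.} For $H\in\mathcal H$, we have $\mathbb I_{\Omega_k}\le\exp\{\E_kF_{k,H}+(\log T)^{3/4}-F_{k,H}\}$. The components are independent and $a^2\Gamma(1)=o(\log T)$. Step 2 thus yields
\begin{equation}\label{e:pair}
\E_0[\Lambda_k\Lambda_{k'}\mathbb I_{\Omega_k}]\le\exp\Big\{\frac{da^4}2\ip{A_k-A_{k,H}}{A_{k'}}+\Gamma(H)+o(\log T)\Big\}.
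\end{equation}

\emph{Step 4: Summing over pairs.} If $k-k'\ge H^*$, then $\Lambda_k$ and $\Lambda_{k'}$ depend on disjoint observations, so $\E_0\Lambda_k\Lambda_{k'}=1$. Otherwise, let $H$ be the largest element of $\mathcal H$ with $H\le1\vee(k-k')$. For $h<H$, the vector $\phi_{k,h}$ is supported after time $N+k'$, so the inner product in \eqref{e:pair} vanishes. By \eqref{e:subcrit}, the right side of \eqref{e:pair} is then at most $T^{1-\epsilon+o(1)}/H$.

The pairs assigned to $H$ have $k-k'<HT^{1/J}$, so they form a fraction $O(HT^{1/J-1})$ of all pairs. Consequently,
\[
\E_0W^2\le1+(J+1)\,T^{1/J-\epsilon+o(1)}=1+o(1),
\]
and $W\to1$ in $L^2(\PR_0)$. Finally, $\PR_k(\tau\le k)\le\E_0[\Lambda_k\mathbb I_{\Omega_k}\mathbb I\{\tau\le T\}]+\PR_k(\Omega_k^c)$. The average of this bound over $k$ is $\E_0[W\mathbb I\{\tau\le T\}]+o(1)\le\alpha+o(1)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
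Fix $\epsilon\in(0,1/2)$, and put $\rho=(1-\epsilon)\rho_0$, $p=s/(2d)$ and $a^2=2\rho/s$. By \eqref{e:dense}, $a\to0$ and $s\to\infty$. The factor in front of the sum in $\Gamma$ equals $\rho^2/(4d)$. We now choose $\pi$, with at most $K$ atoms, so that \eqref{e:subcrit} holds.

If $K=o(\log T)$, take integers $R\to\infty$ with $K\log R=o(\log T)$, and let $\pi$ be uniform on $\{1,R,\dots,R^{K-1}\}$. Then $H^*=T^{o(1)}$, and \eqref{e:subcrit} follows from
\[
\Gamma(H)\le\frac{\rho^2}{4dK}\cdot\frac{R+1}{R-1}=\{(1-\epsilon)^2+o(1)\}\log T .
\]

If $K/\log T\to\infty$, let $H^*=\lfloor T^{1-\epsilon}\rfloor$ and $G=\sum_{h\le H^*}1/h\ge(1-\epsilon)\log T$. Then $\rho^2/(4d)\le G^2/2$. Put $\eta=(\log T)/K\to0$. Draw $h\le H^*$ with probability $1/(Gh)$, and round it down to the smallest integer in its cell $[e^{i\eta},e^{(i+1)\eta})$. The resulting law $\pi$ has at most $1+(1-\epsilon)K\le K$ atoms for large $T$. Rounding changes $(h\wedge h')/(h\vee h')$ by a factor of at most $e^\eta$, and
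\[
\sum_{h'\ge1}\frac1{h'}\,\frac{h\wedge h'}{h\vee h'}=\sum_{h'\le h}\frac1h+\sum_{h'>h}\frac h{h'^2}\le2 .
\]
Hence $\Gamma(H)\le e^\eta\sum_{H\le h\le H^*}1/h\le e^\eta\{1+\log(H^*/H)\}$, which gives \eqref{e:subcrit}.

In both cases, the number of changing components is $(1+o_P(1))s/2$. Each has energy $a^2\{1-h/(N+k)\}=(1-o(1))a^2$ at time $N+k$. With probability tending to one, uniformly in $k$, the signal therefore lies in $\mathcal M(s,K)$ and has $\cE(N+k)\ge(1-2\epsilon)\rho_0$. By Lemma \ref{lem:key}, the worst-case power at $(1-2\epsilon)\rho_0$ is at most $\alpha+o(1)$. Since $\epsilon$ was arbitrary, the claim follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor:subg}}

Let $B$ be as in Lemma \ref{lem:w}, so that $nB_{tt}=\sum_{c\ge t}w_ce^{-x_c}+\sum_{c<t}w_ce^{x_c}$. The identity $v_c^\top Bv_c=1$, applied at the smallest $c\ge t$ in $\cT$, bounds the first sum by $e^{-x_c}\le n/t$. Likewise, the second sum is at most $n/(n-t+1)$. Thus $\sum_tB_{tt}^2\le7$.

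Let $\varepsilon_j$ be the noise vector of component $j$, and $\xi_j=\varepsilon_j^\top B\varepsilon_j-\kappa$. With constants $C$ depending only on $C_2$,
\[
\Var\xi_j=2\kappa+\sum_t(\E\varepsilon_{t,j}^4-3)B_{tt}^2\le2(\kappa+C).
\]
The Hanson--Wright inequality \cite{RV} shows that $\xi_j$ has subexponential norm at most $C\|B\|_F$, so $\E|\xi_j|^r\le r!(C\sqrt\kappa)^r$ for $r\ge3$. Bernstein's inequality now gives
\[
\PR\Big(\sum_j\xi_j>2\sqrt{d(\kappa+C_0)x}+C_0\sqrt\kappa\,x\Big)\le e^{-x}.
\]
The mean of $Q_B$ is as in Lemma \ref{lem:quad}, and the variance bound there changes only by a constant factor. The argument of Section \ref{app:upper} for Algorithm \ref{alg} therefore applies unchanged. \qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

The assumptions imply $d\to\infty$. Let $B$ be as in Lemma \ref{lem:w}. We use that a centered Gaussian quadratic form has kurtosis at most $15$.

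\emph{The test.} We have $Q_N(\cT)=Q^0+Q^1+\cE(N)$, where $Q^0$ is the statistic computed from the noise and $Q^1$ is centered with variance at most $4\sqrt\kappa\,\cE(N)$. By Lyapunov's theorem, $Q^0/\sqrt{2d\kappa}$ is asymptotically standard normal. Moreover, $Q^1/\cE(N)\to0$ in probability, uniformly over $\cE(N)\ge u\sqrt{2d\kappa}$. This gives the level, and worst-case power at least $\Phi(u-z_{1-\alpha})-o(1)$.

\emph{Optimality.} Fix $u'>u$, let $p=s/(2d)$, and define $a$ by $dpa^2=u'\sqrt{2d\kappa}$. Then $a\to0$. Independently for each component, take the mean $0$ with probability $1-p$. Otherwise take $\pm av_c$, with a fair sign and with $c$ drawn according to $w_c/\kappa$. Since $s\to\infty$, this signal belongs to the alternative with probability tending to one.

With $Z_{jc}=\ip{\bX_j}{v_c}$, the likelihood ratio is $\Lambda=\prod_j(1+\xi_j)$, where
\[
\xi_j=\frac p\kappa\sum_cw_c\big\{e^{-a^2/2}\cosh(aZ_{jc})-1\big\}.
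\]
The quadratic term in the Hermite expansion of $\xi_j$ is $\zeta_j=\frac{pa^2}{2\kappa}\sum_cw_c(Z_{jc}^2-1)$, and $d\,\E_0\zeta_1^2=dp^2a^4/(2\kappa)=u'^2$. Writing $r_{cc'}=\ip{v_c}{v_{c'}}$ and using $\sum_{c,c'}w_cw_{c'}r_{cc'}^2=\kappa$, we find
\[
d\,\E_0(\xi_1-\zeta_1)^2=\frac{dp^2}{\kappa^2}\sum_{c,c'}w_cw_{c'}\Big\{\cosh(a^2r_{cc'})-1-\frac{a^4r_{cc'}^2}2\Big\}=O(a^4)\to0 .
\]
By the kurtosis bound, $\sum_j\zeta_j\Rightarrow\mathcal N(0,u'^2)$ under $\PR_0$, while $\sum_j\zeta_j^2\to u'^2$ and $\max_j|\zeta_j|\to0$ in probability. The last display transfers these three statements to the $\xi_j$. Hence $\log\Lambda\Rightarrow\mathcal N(-u'^2/2,u'^2)$. By the Neyman--Pearson lemma and Le Cam's third lemma, a test of asymptotic level $\alpha$ has power at most $\Phi(u'-z_{1-\alpha})+o(1)$ against the mixture. Now let $u'\downarrow u$. \qed

\section{Proofs of Theorems \ref{thm:monrate} and \ref{thm:retrate}}\label{app:rates}

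We repeatedly use that $\log(1+cy)\ge c\log(1+y)$ for $0<c\le1$. In particular, both rates change only by constant factors when $s$, $K$ or $M$ do. Both rates are bounded away from zero.

\subsection{Upper bounds}

The $Y_{ji}$ are independent normal variables with variance $1$. Let $\Theta_{ji}$ denote their means, and let $\cE$ be the energy of the sample.

\begin{lemma}\label{lem:red}
Suppose that there are at most $s$ changes, at no more than $K$ distinct times.
\begin{itemize}
\item[(a)] Let each component change at most once, at a time in $\cT$, and use the contrasts \eqref{e:contrast} for the $1$-net of $\cT$. Then there is a set $S$ of at most $s$ entries, lying in at most $K$ columns, with $\sum_S\Theta_{ji}^2\ge\cE/5$.
\item[(b)] For class (T) and the Haar contrasts, the same holds with $Cs$ entries and $CK$ columns, where $C$ is an absolute constant.
\end{itemize}
In both classes (P) and (T), we have $M'\lesssim M$.
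\end{lemma}

\begin{proof}
(a) For a change time $c$, let $c_i$ be the last net point with $c_i\le c$, and set $r_1=0$. By \eqref{e:corr},
\[
\ip{v_c}{e_i}^2=\ip{v_c}{v_{c_i}}^2(1-r_i^2)\ge e^{-1}(1-e^{-1})>1/5 .
\]
We select this entry for each changing component. In class (P), $M'\le1+2\log(N/\delta)$.

(b) The intervals that are not split have length at least $\delta/12$, so $M'\le12N/\delta$. Let $f_j$ be the centered mean of component $j$. Its projection onto the contrasts is obtained by averaging over the unsplit intervals. An unsplit interval that straddles a change has length at most $\delta/4$. The projection therefore equals $f_j$ on at least half of each segment, and $\|\Theta\|_F^2\ge\cE/2$.

The contrast of an interval $I$ is bounded by $\sqrt{2/|I|}$. For an interval $J$, at most two contrasts per generation are not orthogonal to $\mathbb I_J$, and their inner products with it are at most $\sqrt{2/|I|}\,(|I|\wedge|J|)$ in absolute value. Summing two geometric series gives $\sum_i|\ip{\mathbb I_J}{e_i}|\lesssim\sqrt{|J|}$.

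We apply this bound to the at most $2s$ segments of the changing components, and also to the at most $K+1$ segments on which the whole mean vector is constant. By the triangle and Cauchy--Schwarz inequalities,
\[
\sum_{j,i}|\Theta_{ji}|\lesssim\sqrt{s\cE},\qquad
\sum_i\Big(\sum_j\Theta_{ji}^2\Big)^{1/2}\lesssim\sqrt{K\cE}.
\]
If nonnegative numbers have sum $\sigma$, then the squares of all but the $t$ largest sum to at most $\sigma^2/t$. So the $Cs$ largest entries miss at most $\cE/8$ of $\|\Theta\|_F^2$, and so do the $CK$ largest columns. Their intersection $S$ retains at least $\cE/4$.
\end{proof}

\begin{lemma}\label{lem:V}
Suppose there is no change. Then $\Var V_{b,i}\le\omega_b$ and $\E R_{b,l}(V_{b,i})^2\le2\omega_be^{-4l}$. For each set $\cA$ of columns and each $x>0$,
\[
\PR\Big(\sum_{i\in\cA}V_{b,i}>2\sqrt{|\cA|\omega_bx}+4x\Big)\le e^{-x}.
\]
\end{lemma}

\begin{proof}
The variable $\psi=\psi_b(Y_{ji})$ satisfies $\PR(\psi>y)\le e^{-4b-y/2}$ for $y\ge0$. Integration gives $\E\psi^2\le8e^{-4b}$, and $\E(e^{t\psi}-1-t\psi)\le8t^2e^{-4b}$ for $0\le t\le1/4$. Hence $\Var V_{b,i}\le\omega_b$ and $\E e^{tV_{b,i}}\le e^{\omega_bt^2}$. For $\omega>0$ and $y=2\sqrt{\omega x}+4x$, the choice $t=\frac14\wedge\sqrt{x/\omega}$ gives $\omega t^2-ty\le-x$. This proves the tail bound.

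Let $\chi(z)=e^z-1-z$. For $z,z'\ge0$, we have $\chi(z+z')\ge e^z\chi(z')\ge e^zz'^2/2$. Therefore
\[
\E(V_{b,i}-y)_+^2\le2t^{-2}e^{-ty}\,\E\chi(tV_{b,i})\le2\omega_be^{\omega_bt^2-ty}.
\]
Taking $\omega=\omega_b$ and $x=4l$ proves the bound for $R_{b,l}$ with $l\ge1$. For $l=0$, it follows from the variance bound.
\end{proof}

Both upper bounds use the following observations. Let $S$ be as in Lemma \ref{lem:red}, let $\cA$ be the set of its columns, and put $\cE'=\sum_S\Theta_{ji}^2$. We absorb the constant of part (b) into $s$ and $K$. All our statistics are nondecreasing in each $|Y_{ji}|$, and $|Y_{ji}|$ is stochastically increasing in $|\Theta_{ji}|$. To bound the power from below, we may thus assume that $\Theta=0$ outside $S$.

On $S$, we use $\psi_b(y)-\E_0\psi_b\ge y^2-1-8b$. This gives
\begin{equation}\label{e:Xi}
\sum_{i\in\cA}V_{b,i}\ge\cE'-8bs+\Xi,\qquad\E\Xi=0,\qquad\Var\Xi\le|\cA|\omega_b+2|S|+4\cE'.
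\end{equation}
Given a number $D\gtrsim d|\cA|$, we choose $b=\lceil\log_+(\sqrt D/s)\rceil$ and write $r_0=s\log(1+\sqrt D/s)$. Since $|S|\le s\wedge d|\cA|$, we have
\begin{equation}\label{e:b}
bs\lesssim r_0,\qquad\sqrt De^{-b}\le s\wedge\sqrt D\lesssim r_0,\qquad\Var\Xi\lesssim r_0^2+\cE'.
\end{equation}

\begin{proof}[Upper bound in Theorem \ref{thm:monrate}]
At time $k$, use the contrasts \eqref{e:contrast} for $\cT=\{N,\dots,N+k-1\}$. By \eqref{e:range}, $M'\le1+2\log k$. Stop if, for some $b\ge0$ and some set $\cA$ of columns, the event in Lemma \ref{lem:V} occurs with $x=\log(2^{M'+b+1}/\alpha_k)$. By a union bound, this detector has level $\alpha$.

For $k\le T$, we have $x\lesssim L+b$, and the set $\cA$ from Lemma \ref{lem:red} has $|\cA|\lesssim K\wedge L$. Take $D=d(K\wedge L)L$. The threshold is then $\lesssim\sqrt De^{-b}+L+b\lesssim r_0+L$. By \eqref{e:Xi}, \eqref{e:b} and Chebyshev's inequality, it is exceeded with probability at least $\gamma$ once $\cE'$ exceeds a large multiple of $r_0+L$.
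\end{proof}

\begin{proof}[Upper bound in Theorem \ref{thm:retrate}]
Without changes, Lemma \ref{lem:V} gives $\Var U_{b,l}\le16dM'e^{-4b-4l}$. So the test \eqref{e:test} has size at most $\frac{16}{25}\alpha\sum_{b,l}e^{-2b-2l}<\alpha$.

For the power, we may take $M=M'$, since the rate increases with $M$. Put $D=dK^2\lambda$ and $l=\lceil\log_+(\sqrt M/K)\rceil$. Then $l\lesssim\lambda$ and $D\gtrsim d(K^2\wedge M)\ge d|\cA|$. Moreover,
\begin{equation}\label{e:l}
\sqrt{dM}\,e^{-b-l}\lesssim\sqrt De^{-b}\lesssim r_0,\qquad
K\big\{y_{b,l}+\E_0R_{b,l}(V_{b,1})\big\}\lesssim\sqrt De^{-b}+K\lambda .
\end{equation}
For the second bound, note that its left side vanishes if $l=0$, and that $\E_0R_{b,l}(V_{b,1})\le\sqrt{2\omega_b}\le y_{b,l}$ if $l\ge1$.

Since $R_{b,l}(y)\ge y-y_{b,l}$, we obtain from \eqref{e:Xi}--\eqref{e:l} that
\[
U_{b,l}\ge\cE'-C(r_0+K\lambda)+\Xi+\Xi'.
\]
Here $\Xi'$ is the contribution of the columns outside $\cA$. It is centered, and its variance is $\lesssim r_0^2$ by Lemma \ref{lem:V} and \eqref{e:l}. The threshold in \eqref{e:test} is also $\lesssim r_0$. Chebyshev's inequality completes the proof.
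\end{proof}

\subsection{Lower bounds}

Fix $\eta\in(0,1)$ with $\alpha+\sqrt{e^{2\eta}-1}<\gamma$. For an amplitude $a$, write $z=\cosh(a^2)-1$. Then
\begin{equation}\label{e:cosh}
\cosh(a^2r)-1\le r^2z\quad(|r|\le1),\qquad a^2\ge\log(1+z+\sqrt z).
\end{equation}

Given unit vectors $u_1,\dots,u_K$, the \emph{group prior} is defined as follows. Form $s$ disjoint groups of $g=\lfloor d/s\rfloor$ components. Independently in each group, one uniformly chosen component receives the mean $\pm au_i$, with a fair sign and a uniform index $i$. All other means are zero. If $\mu$ and $\mu'$ are independent draws for two families $(u_i)$ and $(u_i')$, then \eqref{e:cosh} gives
\begin{equation}\label{e:group}
\E e^{\ip\mu{\mu'}}\le\Big(1+\frac z{gK^2}\sum_{i,i'}\ip{u_i}{u'_{i'}}^2\Big)^s
\le\exp\Big(\frac{2s^2z}{dK^2}\sum_{i,i'}\ip{u_i}{u'_{i'}}^2\Big).
\end{equation}

\begin{proof}[Lower bound in Theorem \ref{thm:monrate}]
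Let $H=1\vee\lfloor\sqrt T/2\rfloor$, and consider the times $k=2H-1,3H-1,\dots$ up to $T$. There are $m\ge\sqrt T$ of them. For each such $k$, we use a prior built from vectors $\pm a\phi_{k,h}$ with $h\le H$. Every change then has energy at least $a^2/2$ at time $N+k$. The likelihood ratios $\Lambda_k$ of the data up to time $N+k$ depend on disjoint observations, so they are independent under $\PR_0$.

Suppose that $\E_0\Lambda_k^2\le1+\eta m$. Then the average $W$ of the $\Lambda_k$ has variance at most $\eta$. As in Lemma \ref{lem:key}, the average of $\PR_k(\tau\le k)$ is at most $\E_0[W\mathbb I\{\tau\le T\}]\le\alpha+\sqrt\eta<\gamma$. We give two priors with this property, noting that $\log(1+\eta m)\gtrsim L$.

First, give one fixed component the mean $\pm a\phi_{k,1}$, with $z=\eta m$. Then $\E_0\Lambda_k^2=1+z$, and \eqref{e:cosh} yields $\rho_{\rm mon}\gtrsim L$.

Second, let $K_0=K\wedge(1+\lfloor\log_2H\rfloor)\asymp K\wedge L$. Use the group prior for the vectors $\phi_{k,2^i}$, $0\le i<K_0$. The double sum in \eqref{e:group} is at most $3K_0$, so we may take $z=dK_0\log(1+\eta m)/(6s^2)$. Then $\rho_{\rm mon}\ge sa^2/2\gtrsim s\log(1+\sqrt{d(K\wedge L)L}/s)$.
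\end{proof}

\begin{proof}[Lower bound in Theorem \ref{thm:retrate}]
By Lemma \ref{lem:mix}, it suffices to construct priors with $\E_0\Lambda^2\le e^{2\eta}$ whose signals have the required energy. We use $m\asymp M$ locations and choose $K_0$ of them, where
\[
\text{(P):}\quad m=\lfloor\log_2(N/\delta)\rfloor,\ K_0=K\wedge m;\qquad
\text{(T):}\quad m=\Big\lfloor\frac{N-\delta}{2\delta}\Big\rfloor,\ K_0=\lfloor K/2\rfloor\wedge m .
\]
If $K\gtrsim M$, then $K^2\lambda\asymp M$ and $K\lambda\lesssim1$. It is therefore enough to prove the bound with $K_0$ in place of $K$, and with $\lambda_0=\log(1+\eta m/K_0^2)$ in place of $\lambda$. Take $K_0$ disjoint blocks of $m_0=\lfloor m/K_0\rfloor\ge m/(2K_0)$ indices from $\{1,\dots,m\}$. From each block $\nu$, draw one index $i_\nu$, uniformly and independently.

\emph{Class (P).} Location $i$ is the change time $\delta2^{i-1}\le N/2$. Let $u_i$ be its CUSUM direction. By \eqref{e:corr}, $\ip{u_i}{u_{i'}}^2\le2^{-|i-i'|}$. Given the indices, use the group prior for $(u_{i_\nu})$. Let $(i'_\nu)$ be an independent copy of the indices, and put $S_\nu=\sum_{\nu'}2^{-|i_\nu-i'_{\nu'}|}$.

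Conditionally on the copy, the $S_\nu$ are independent and lie in $[0,3]$, and their means sum to at most $3K_0/m_0\le6K_0^2/m$. With $t=2s^2z/(dK_0^2)$, convexity and \eqref{e:group} give
\[
\E_0\Lambda^2\le\E\exp\Big(t\sum_\nu S_\nu\Big)\le\exp\Big\{(e^{3t}-1)\frac{2K_0^2}m\Big\}.
\]
This equals $e^{2\eta}$ for $3t=\lambda_0$. The energy is $sa^2\gtrsim s\log(1+K_0\sqrt{d\lambda_0}/s)$.

For the second term of the rate, give component $\nu$ the mean $\pm au_{i_\nu}$, for $\nu\le K_0$. Then $\E_0\Lambda^2\le(1+3z/m_0)^{K_0}\le e^{2\eta}$ for $z=\eta m/(3K_0^2)$. The energy is $K_0a^2\gtrsim K_0\lambda_0$.

\emph{Class (T).} Let $u_i$ be $\delta^{-1/2}$ times the indicator of $((2i-1)\delta,2i\delta]$. These vectors are orthonormal. Their supports cover at most half of the sample, so centering a linear combination retains at least half of its squared norm.

Fix $s_0$ disjoint groups of $g$ components. Independently for each $\nu$ and each group, add $\pm au_{i_\nu}$ to one uniformly chosen component of the group. The signal has $2K_0s_0$ changes at $2K_0\le K$ times, segments of length at least $\delta$, and energy at least $K_0s_0a^2/2$. By orthogonality,
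\[
\E_0\Lambda^2=\Big[1+\frac{(1+z/g)^{s_0}-1}{m_0}\Big]^{K_0}\le e^{2\eta}
\qquad\text{whenever }(1+z/g)^{s_0}\le e^{\lambda_0}.
\]
The choice $s_0=g=1$ and $1+z=e^{\lambda_0}$ gives $\rho_{\rm ret}\gtrsim K_0\lambda_0$. The choice $s_0=\lfloor s/(2K_0)\rfloor\wedge d$, $g=\lfloor d/s_0\rfloor$ and $z=g\lambda_0/s_0$ gives
\[
\rho_{\rm ret}\gtrsim K_0s_0\log\big(1+\sqrt{d\lambda_0}/s_0\big).
\]
If $s_0<d$, then $K_0s_0\asymp s$, and this is the first term of the rate. If $s_0=d$, then the larger of the two bounds is $\gtrsim K_0\sqrt{d\lambda_0}$, which dominates that term.
\end{proof}

\section{Background results}\label{app:back}

\begin{lemma}\label{lem:quad}
Let $B$ be positive semidefinite with $B\mathbf 1=0$ and $\|B\|_F^2\le\kappa$. Put $Q_B=\sum_j\bX_j^\top B\bX_j-d\tr B$. Without changes, $\PR(Q_B>q(\kappa,a))\le a$. In general,
\[
\E Q_B=\sum_j(\E\bX_j)^\top B\,(\E\bX_j),\qquad\Var Q_B\le2d\kappa+4\sqrt\kappa\,\E Q_B .
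\]
In particular, $Q_B/\E Q_B\to1$ in probability whenever $\E Q_B/\sqrt{d\kappa}\to\infty$.
\end{lemma}

\begin{proof}
Lemma 1 of \cite{LM} states that, for independent standard normal $Z_i$ and weights $\beta_i\ge0$,
\[
\PR\Big(\sum_i\beta_i(Z_i^2-1)\ge2|\beta|\sqrt x+2x\max_i\beta_i\Big)\le e^{-x}.
\]
We apply it to the eigenvalues of $B$, each repeated $d$ times. They are at most $\sqrt\kappa$. The variance of $Q_B$ equals $2d\|B\|_F^2+4\sum_j|B\,\E\bX_j|^2$, and $B^2\preceq\sqrt\kappa\,B$.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $\Lambda$ be the likelihood ratio, with respect to $\PR_0$, of the mixture with a random mean array $\mu$. Let $\mu'$ be an independent copy of $\mu$. Then $\E_0\Lambda^2=\E e^{\ip\mu{\mu'}}$, and every test of level $\alpha$ has power at most $\alpha+(\E_0\Lambda^2-1)^{1/2}$ against the mixture.
\end{lemma}

\begin{proof}
The identity follows from Fubini's theorem and the Gaussian moment generating function. For a test $\varphi$, write $\E_0[\Lambda\varphi]=\E_0\varphi+\E_0[(\Lambda-1)\varphi]$ and apply the Cauchy--Schwarz inequality.
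\end{proof}

\end{document}
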